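# Exceptional Families and Solvability of Variational Inequalities in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the closed convex sets $S\subset R^n$ on which the existence theorem for strongly monotone variational inequalities survives when monotonicity is measured in another norm. Every uniformly continuous, strongly accretive mapping has a solvable variational inequality over $S$ if and only if the Euclidean projection onto the unit ball of the norm maps the recession cone of $S$ into itself. For polyhedral sets, continuity of the mapping suffices. The same condition characterizes the absence of exceptional families for the whole class. It extends to bounded families of seminorms, which cover uniform P-functions, and it has a counterpart for uniqueness. We deduce exactly for which polyhedra a conjecture of Zhao holds, and show that recognizing them is coNP-complete in the case of diagonal dominance. For the $l_p$ norms, the exponents for which the existence theorem holds on a given set form either all of $[1,\infty]$ or a closed interval with endpoint 2, and every such interval occurs.

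## 1. INTRODUCTION

Equilibrium models in economics, transportation and game theory lead to variational inequalities whose mappings are often not monotone. A common substitute is that each variable affects its own equation more strongly than the other variables do. This amounts to monotonicity with respect to a non-Euclidean norm.

The existence theory for such mappings is much narrower than the monotone theory. A continuous strongly monotone problem has a unique solution over every closed convex set. The corresponding theorems for uniform P-functions, due to Moré [1], and for their block versions, presented by Facchinei and Pang [2], assume a Cartesian product. Recent uses in game theory appear in [3] and [4]. Tao and Gowda [5] treated symmetric cones, and Davydov, Jafarpour, Proskurnikov and Bullo [6] developed splitting methods for operators that are monotone in non-Euclidean norms. Over a general polyhedron, Robinson [7] characterized unique solvability, for all constant terms, of an affine problem with a given matrix.

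Exceptional families were introduced for complementarity problems by Smith [8] and by Isac, Bulavski and Kalashnikov [9]. Zhao [10] extended them to polyhedra $\{x:Ax\le b\}$. He proved that uniform P-functions and uniform diagonal dominance functions have no exceptional family when $A$ is diagonal, and conjectured that this restriction can be removed. Behind the conjecture lies a general question: given a notion of monotonicity, which constraint sets admit an existence theorem?

In this paper we answer this question for every norm, and more generally for every bounded family of seminorms that separates points. The mappings are assumed continuous if the set is polyhedral, and uniformly continuous in general. Section 2 gives the criterion. When it holds, no mapping of the class has an exceptional family. When it fails, an affine mapping of the class has no solution. Section 3 gives the criterion for uniqueness. Section 4 shows that Zhao's conjecture is false in general and finds its exact range of validity. Section 5 proves an interpolation and rigidity theorem for the $l_p$ norms.

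Two tools are borrowed. Lemma 2.2 is a form of the invariance criterion for convex sets under gradient flows (see Brézis [11]), and the passage to the recession cone is a standard normalization argument (see [2]). The necessity of our criterion rests on a rank-one construction that reduces the variational inequality to a scalar equation.

## 2. EXCEPTIONAL FAMILIES AND STABLE CONES

Throughout, $\|\cdot\|$ is the Euclidean norm. For a closed convex set $C$, let $P_C$ be the Euclidean projection and $N_C(x)$ the normal cone at $x\in C$. Thus $x=P_Cz$ if and only if $z-x\in N_C(x)$.

Let $S\subset R^n$ be nonempty, closed and convex, with recession cone $K$. If $S=\{x:Ax\le b\}$, then $K=\{v:Av\le0\}$. For $F:S\to R^n$, the problem VI$(S,F)$ asks for $x\in S$ with $(y-x)^TF(x)\ge0$ for all $y\in S$, that is, $-F(x)\in N_S(x)$.

Let $E(F)$ be the set of $x\in S$ such that

$$-F(x)-\mu x\in N_S(x)\tag{2.1}$$

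for some $\mu\ge0$. An *exceptional family* consists of points $x^\alpha\in S$, one for each sufficiently large $\alpha$, that have norm $\alpha$ and satisfy (2.1) with some $\mu=\mu_\alpha>0$. For polyhedra this is Definition 2.1 of [10], restricted to large $\alpha$, and the next lemma is Theorem 2.1 there.

**LEMMA 2.1.** *If $F$ is continuous and VI$(S,F)$ has no solution, then there is an exceptional family.*

PROOF. Let $\alpha>\operatorname{dist}(0,S)$. The problem over the compact set $S\cap\{\|x\|\le\alpha\}$ has a solution $x^\alpha$ by the Hartman–Stampacchia theorem (see [2]). Since $S$ meets the interior of the ball, the normal cone of the intersection is the sum of the two normal cones. Hence (2.1) holds with $\mu\ge0$, and $\mu=0$ unless $\|x^\alpha\|=\alpha$. The value $\mu=0$ would give a solution. ∎

For a seminorm $\nu$, the subdifferential is

$$\partial\nu(v)=\{d:\ d^Tv=\nu(v),\ |d^Tu|\le\nu(u)\text{ for all }u\}.$$

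**DEFINITION 2.1.** A family $\Gamma$ of seminorms is *admissible* if $0<\sup_{\nu\in\Gamma}\nu(v)<\infty$ for every $v\ne0$. A mapping $F:S\to R^n$ is a *uniform $\Gamma$-function* if there is $c>0$ such that, for any distinct $x,y\in S$, some $\nu\in\Gamma$ satisfies

$$\nu(x-y)\,d^T(F(x)-F(y))\ge c\|x-y\|^2\quad\text{for all }d\in\partial\nu(x-y).\tag{2.2}$$

If $\Gamma$ consists of a single norm, $F$ is called *strongly accretive* in that norm. A matrix $M$ is a *$\Gamma$-matrix* if $x\mapsto Mx$ is a uniform $\Gamma$-function on $R^n$.

The following classes are special cases.

| $\Gamma$ | Uniform $\Gamma$-functions |
|---|---|
| the Euclidean norm | strongly monotone mappings |
| the max-norm | uniform diagonal dominance functions of [10] |
| the absolute values of the coordinates | uniform P-functions |
| the Euclidean norms of the blocks of a partition | uniform block P-functions |

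From now on $\Gamma$ is admissible. Multiplying its members by a common constant does not change the class, so in the general proofs we assume that for some $m>0$

$$m\|v\|\le\sup_{\nu\in\Gamma}\nu(v)\le\|v\|.\tag{2.3}$$

All subgradients then have norm at most 1.

**DEFINITION 2.2.** For $r>0$, let $T^\nu_r$ be the Euclidean projection onto $\{u:\nu(u)\le r\}$. A closed convex set $C$ containing 0 is *$\nu$-stable* if $T^\nu_r(C)\subset C$ for all $r>0$. It is *$\Gamma$-stable* if it is $\nu$-stable for every $\nu\in\Gamma$.

Since $T^\nu_r(tv)=tT^\nu_{r/t}(v)$ for $t>0$, it suffices to check $r=1$ when $C$ is a cone.

**LEMMA 2.2.** *For a closed convex set $C$ containing 0, the following are equivalent:*

(i) *$C$ is $\nu$-stable;*

(ii) *for each $v\in C$ there is $d\in\partial\nu(v)$ with $d^Ta\ge0$ for all $a\in N_C(v)$;*

(iii) *$\nu(P_Cz)\le\nu(z)$ for all $z\in R^n$.*

PROOF. Assume (i). If $\nu(v)=0$, take $d=0$. Otherwise let $0<r<\nu(v)$ and $u_r=T_r^\nu v$. The optimality condition for this projection is

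$$v-u_r=t_rd_r,\qquad t_r>0,\quad d_r\in\partial\nu(u_r).\tag{2.4}$$

Since $u_r\in C$, we have $d_r^Ta\ge0$ for all $a\in N_C(v)$. As $r\uparrow\nu(v)$, we have $u_r\to v$, and any cluster point of $d_r$ satisfies (ii).

Assume (ii) and apply it at $v=P_Cz$. Then $\nu(z)\ge d^Tz=\nu(v)+d^T(z-v)\ge\nu(v)$.

Assume (iii), and let $v\in C$ and $u=T_r^\nu v$. Then $\nu(P_Cu)\le r$ and $\|P_Cu-v\|\le\|u-v\|$. Uniqueness of the projection gives $u=P_Cu\in C$. ∎

**LEMMA 2.3.** *Let $x^k\in S$, $a^k\in N_S(x^k)$ and $t_k\to\infty$. If $x^k/t_k\to v$ and $a^k/t_k\to a$, then $v\in K$ and $a\in N_K(v)$. Moreover, $P_S(tz)/t\to P_Kz$ as $t\to\infty$, for every $z$.*

PROOF. For $y\in S$ and $s\ge0$, the points $y+s(x^k-y)/t_k$ lie in $S$ for large $k$ and tend to $y+sv$. Hence $v\in K$. For $u\in K$ we have $(a^k)^T(y+t_ku-x^k)\le0$. Dividing by $t_k^2$ and passing to the limit gives $a^T(u-v)\le0$.

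Finally, $P_S(tz)/t$ is bounded for $t\ge1$, and $tz-P_S(tz)$ is normal to $S$ at $P_S(tz)$. By the first part, every cluster point $v$ satisfies $z-v\in N_K(v)$, so $v=P_Kz$. ∎

**LEMMA 2.4.** *The $\Gamma$-matrices form an open set. If $\nu\in\Gamma$, $\nu(z)<1$ and $|w^Tv|\le\nu(v)$ for all $v$, then $I-zw^T$ is a $\Gamma$-matrix.*

PROOF. Adding a matrix $D$ changes the left side of (2.2) by at most $\|D\|\,\|x-y\|^2$. This proves openness.

Let $M=I-zw^T$ and $\|v\|=1$. For $\nu'\in\Gamma$ and $d\in\partial\nu'(v)$,

$$d^TMv\ge\nu'(v)-\nu'(z)\nu(v).$$

Put $\delta=m/(4\|z\|+1)$. If $\nu(v)\ge\delta$, the choice $\nu'=\nu$ gives $\nu'(v)d^TMv\ge(1-\nu(z))\delta^2$. Otherwise choose $\nu'$ with $\nu'(v)\ge m/2$. Then $\nu'(v)d^TMv\ge m^2/8$. ∎

We can now prove the main result.

**THEOREM 2.1.** *Let $S$ be a nonempty closed convex set with recession cone $K$, and let $\Gamma$ be admissible. The following are equivalent:*

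($a_1$) *$K$ is $\Gamma$-stable;*

($a_2$) *no uniformly continuous uniform $\Gamma$-function on $S$ has an exceptional family;*

($a_3$) *VI$(S,F)$ has a solution for every uniformly continuous uniform $\Gamma$-function $F$;*

($a_4$) *VI$(S,Mx+q)$ has a solution for every $q$ and every $\Gamma$-matrix $M$ with $\operatorname{rank}(M-I)\le1$.*

*If $S=Q+K$ with $Q$ compact and convex, in particular if $S$ is polyhedral, then "uniformly continuous" may be replaced by "continuous" in ($a_3$). If $S$ is polyhedral and $\Gamma$ is finite, the same replacement may be made in ($a_2$).*

PROOF. Lemma 2.1 gives $(a_2)\Rightarrow(a_3)$, and $(a_3)\Rightarrow(a_4)$ is clear.

*Step 1: $(a_1)\Rightarrow(a_2)$.* We show that $E(F)$ is bounded. Uniform continuity on a convex set gives a constant $\Lambda$ with

$$\|F(x)-F(y)\|\le\Lambda(1+\|x-y\|)\quad\text{for all }x,y\in S.\tag{2.5}$$

Suppose that $-F(x^k)=a^k+\mu_kx^k$, where $a^k\in N_S(x^k)$, $\mu_k\ge0$ and $t_k=\|x^k\|\to\infty$. Fix $y\in S$. Since $(a^k)^T(x^k-y)\ge0$,

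$$\mu_k(x^k)^T(x^k-y)\le-F(x^k)^T(x^k-y)=O(t_k^2).$$

Thus $\mu_k$ and $a^k/t_k$ are bounded. Along a subsequence, $x^k/t_k\to v$, $\mu_k\to\mu$ and $a^k/t_k\to a$. By Lemma 2.3, $v$ is a unit vector of $K$ and $a\in N_K(v)$.

The points $y^k=y+t_kv$ lie in $S$, and $\|y^k-x^k\|=o(t_k)$. By (2.5),

$$w^k:=\frac{F(y^k)-F(y)}{t_k}\to-a-\mu v.$$

Let $\nu_k$ satisfy (2.2) for the pair $y^k,y$. Lemma 2.2 gives $d^k\in\partial\nu_k(v)=\partial\nu_k(y^k-y)$ with $(d^k)^Ta\ge0$. Also $(d^k)^Tv\ge0$. Therefore

$$c\le\nu_k(v)(d^k)^Tw^k\le\nu_k(v)(d^k)^T(w^k+a+\mu v)\le\|w^k+a+\mu v\|\to0,$$

a contradiction.

*Step 2: $(a_4)\Rightarrow(a_1)$.* Suppose that $K$ is not $\nu$-stable for some $\nu\in\Gamma$. By Lemma 2.2 and scaling, there is $z$ with $\nu(z)<1<\nu(P_Kz)$. Take $w\in\partial\nu(P_Kz)$ and put

$$\kappa_+=w^TP_Kz,\qquad\kappa_-=-w^TP_K(-z).$$

By the choice of $w$ and Lemma 2.4,

$$\kappa_+>1,\quad\text{and }I-\gamma zw^T\text{ is a }\Gamma\text{-matrix for all }\gamma\in[0,1].\tag{2.6}$$

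Since the $\Gamma$-matrices form an open set and $[0,1]$ is compact, (2.6) persists under small changes of $z$ and $w$.

For $\gamma\in(0,1)$ and $\beta\in R$, consider

$$F(x)=x-(\gamma w^Tx+\beta)z.$$

If $x$ solves VI$(S,F)$, then $x=P_S(sz)$ with $s=\gamma w^Tx+\beta$. Hence $\beta$ is a value of the continuous function

$$h(s)=s-\gamma w^TP_S(sz).$$

To contradict $(a_4)$, it suffices to choose $\gamma$ so that $h$ is not onto $R$.

Suppose first that $K$ is a subspace. Then $S=K+(S\cap K^\perp)$, and $S\cap K^\perp$ is compact because its recession cone is $\{0\}$. Thus $P_S(sz)-sP_Kz$ is bounded. For $\gamma=1/\kappa_+$, the function $h$ is bounded.

Suppose now that $K$ is not a subspace. If $P_Kz+P_K(-z)=0$, then $P_Kz\in K\cap(-K)$, and both $\pm(z-P_Kz)$ lie in the polar cone of $K$. In that case $z$ belongs to the proper subspace $(K\cap(-K))+K^\perp$. So a small change of $z$ makes $P_Kz+P_K(-z)\ne0$. A small change of $w$ then makes $\kappa_+\ne\kappa_-$, with (2.6) still valid. Choose $\gamma\in(0,1)$ such that

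$$\gamma\min(\kappa_+,\kappa_-)<1<\gamma\max(\kappa_+,\kappa_-).$$

By Lemma 2.3, $h(s)/s\to1-\gamma\kappa_\pm$ as $s\to\pm\infty$. These limits have opposite signs. Hence $h$ tends to $+\infty$ at both ends of the line or to $-\infty$ at both ends, and it is not onto.

It remains to derive the two stronger statements from $(a_1)$.

*Step 3: $F$ continuous and $S=Q+K$.* Choose $\alpha>\max_Q\|F\|/c$ and put $K_\alpha=K\cap\{\|v\|\le\alpha\}$. Let $x=p+v$, with $p\in Q$ and $v\in K_\alpha$, solve the problem over the compact set $Q+K_\alpha$. Varying $p$ and $v$ separately gives

$$-F(x)\in N_Q(p),\qquad-F(x)=a+\mu v,$$

where $a\in N_K(v)$, $\mu\ge0$, and $\mu=0$ if $\|v\|<\alpha$.

If $v\ne0$, apply (2.2) to $x,p$, with $d\in\partial\nu(v)$ from Lemma 2.2(ii). Since $d^TF(x)\le0$,

$$c\|v\|^2\le-\nu(v)d^TF(p)\le\|v\|\,\|F(p)\|.\tag{2.7}$$

Thus $\|v\|<\alpha$ in all cases, and $-F(x)\in N_Q(p)\cap N_K(v)\subset N_S(x)$.

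*Step 4: $F$ continuous, $S$ polyhedral and $\Gamma$ finite.* Suppose that $x^k\in E(F)$ and $\|x^k\|\to\infty$. Pass to a subsequence along which each $\nu(x^k)$, $\nu\in\Gamma$, is bounded or tends to infinity. Let $L$ be the common kernel of the seminorms of the first kind, with $L=R^n$ if there are none.

The sequence $P_{L^\perp}x^k$ is bounded. Hence all $x^k$ lie in one polyhedron $\{x\in S:\|P_{L^\perp}x\|_\infty\le\alpha\}$, whose recession cone is $K\cap L$. So $x^k=p^k+v^k$, with $p^k$ in a fixed polytope contained in $S$ and $v^k\in K\cap L$.

Passing to a further subsequence, one seminorm $\nu$ satisfies (2.2) for all pairs $x^k,p^k$. Since $\nu(v^k)>0$, it is of the second kind, and so $\nu(v^k)\to\infty$. Take $d^k\in\partial\nu(v^k)$ from Lemma 2.2(ii). For large $k$,

$$(d^k)^Tx^k=\nu(v^k)+(d^k)^Tp^k>0.$$

Also $N_S(x^k)\subset N_K(v^k)$, because $p^k+K\subset S$. By (2.1), $(d^k)^TF(x^k)\le0$. As in (2.7), $c\|v^k\|\le\|F(p^k)\|$, which contradicts $\|v^k\|\to\infty$. ∎

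For merely continuous mappings, some restriction on $S$ is necessary. Let

$$S=\{x\in R^2_+:x_1x_2\ge1\},\qquad F(x)=(x_1,\ x_2+6e^{x_1+x_2}).$$

The cone $K=R^2_+$ is stable for the max-norm, and $F$ is strongly accretive in that norm. Since $F$ has no zero in $S$, a solution would be a boundary point $(t,1/t)$ with $F_2=t^2F_1=t^3$. This is impossible because $6e^t>t^3$.

The theorem also shows that strong monotonicity is the only condition of this type that works on all polyhedra.

**COROLLARY 2.1.** *If $(a_4)$ holds for every half-space, then every member of $\Gamma$ is a multiple of the Euclidean norm.*

PROOF. Apply Lemma 2.2(iii) for the half-space $\{v:a^Tv\le0\}$ to whichever of $\pm z$ has nonnegative inner product with $a$. This gives $\nu(P_{a^\perp}z)\le\nu(z)$. For nonparallel unit vectors $u,z$, the choice $a=z-(u^Tz)u$ yields $\nu(z)\ge|u^Tz|\,\nu(u)$. Divide the arc from $u$ to $z$, of angle $\theta$, into $k\ge2$ equal parts. Then $\nu(z)\ge\cos^k(\theta/k)\,\nu(u)$. Letting $k\to\infty$ and exchanging $u$ and $z$ shows that $\nu$ is constant on the sphere. ∎

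## 3. UNIQUENESS OF THE SOLUTION

Existence requires stability at infinity. We now show that uniqueness requires stability about every point of $S$.

**DEFINITION 3.1.** The set $S$ is *$\Gamma$-convex* if $y+T^\nu_r(x-y)\in S$ for all $x,y\in S$, $\nu\in\Gamma$ and $r>0$.

For the Euclidean norm this is ordinary convexity. The property is clearly preserved by intersections.

**THEOREM 3.1.** *Let $S$ be nonempty, closed and convex, let $L$ be the subspace parallel to its affine hull, and let $\Gamma$ be admissible. The following are equivalent:*

($b_1$) *$S$ is $\Gamma$-convex;*

($b_2$) *VI$(S,F)$ has exactly one solution for every continuous uniform $\Gamma$-function $F$;*

($b_3$) *VI$(S,Mx+q)$ has at most one solution for every $q$ and every $\Gamma$-matrix $M$;*

($b_4$) *$\nu(P_Sz-P_Sz')\le\nu(z-z')$ for all $z,z'$ and all $\nu\in\Gamma$;*

($b_5$) *$L$ is $\Gamma$-stable, and $S$ is cut out of its affine hull by a family of inequalities $a^Tx\le\beta$, with $0\ne a\in L$, for which $L\cap a^\perp$ is $\Gamma$-stable.*

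PROOF. $(b_1)\Rightarrow(b_2)$. After a translation, $0\in S$, so $S$ is $\Gamma$-stable. For $0\ne x\in E(F)$, apply (2.2) to $x,0$, with $d$ from Lemma 2.2(ii). Then $d^TF(x)\le0$, and $c\|x\|\le\|F(0)\|$ as in (2.7). Lemma 2.1 gives a solution.

Suppose that $x\ne y$ are solutions. Let $\nu$ satisfy (2.2), and use (2.4) with $v=x-y$. The map $T^\nu_r$ is odd, so both $y+u_r=x-t_rd_r$ and $x-u_r=y+t_rd_r$ lie in $S$. Hence

$$d_r^TF(x)\le0\le d_r^TF(y).$$

A cluster point of $d_r$ as $r\uparrow\nu(v)$ contradicts (2.2).

$(b_2)\Rightarrow(b_3)$ is clear.

$(b_3)\Rightarrow(b_4)$. Suppose that $x=P_Sz$, $x'=P_Sz'$ and $\nu(x-x')>\nu(z-z')$. Take $w\in\partial\nu(x-x')$ and define

$$F(y)=y-z'-\frac{w^T(y-x')}{\nu(x-x')}\,(z-z').$$

Its matrix is a $\Gamma$-matrix by Lemma 2.4. Since $F(x)=x-z$ and $F(x')=x'-z'$, both $x$ and $x'$ are solutions.

$(b_4)\Rightarrow(b_1)$. Take $z'=y\in S$ and apply Lemma 2.2 to $S-y$.

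$(b_1)\Rightarrow(b_5)$. The tangent cone at $x\in S$ is the closure of $\bigcup_{t>0}t(S-x)$. It is $\Gamma$-stable, by scaling and continuity of $T_r^\nu$. At a relative interior point it equals $L$.

A closed convex set is, within its affine hull, the intersection of its tangent half-spaces, namely those at points where the supporting hyperplane is unique [12, Theorem 18.8]. At such a point the tangent cone is $C=\{v\in L:a^Tv\le0\}$ with $0\ne a\in L$. We have $P_Cz=P_{L\cap a^\perp}z$ whenever $a^Tz\ge0$. Applying Lemma 2.2(iii) to $z$ or $-z$ shows that $L\cap a^\perp$ is $\Gamma$-stable.

$(b_5)\Rightarrow(b_1)$. The projection onto the affine hull has linear part $P_L$. The projection onto its intersection with one of the half-spaces is continuous and has two affine pieces, with linear parts $P_L$ and $P_{L\cap a^\perp}$. Hence all these sets satisfy $(b_4)$. They are therefore $\Gamma$-convex, and so is their intersection. ∎

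For the cone of nondecreasing vectors, the norms satisfying $(b_4)$ were characterized by Yang and Barber [13].

## 4. P-FUNCTIONS AND DIAGONAL DOMINANCE

We now compute the criteria for the classical classes. Let $T_r$ denote coordinatewise truncation,

$$(T_rv)_i=\operatorname{sgn}(v_i)\min(|v_i|,r).$$

**PROPOSITION 4.1.** *Let $\Gamma$ consist of the Euclidean norms of the blocks of a partition of the coordinates. Then $K$ is $\Gamma$-stable if and only if it is a Cartesian product over the blocks, and $S$ is $\Gamma$-convex if and only if it is such a product.*

PROOF. Each $T^\nu_r$ multiplies one block by a factor in $(0,1]$, so products have the stated properties. Conversely, let $r\downarrow0$. Stability then permits any block of a vector in $K$ to be replaced by zero. Thus the block components of a vector in $K$ lie in $K$, and the convex cone $K$ is a product. Similarly, $\Gamma$-convexity permits any block of $x\in S$ to be replaced by that of $y\in S$, so $S$ is a product. ∎

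Thus the product assumption of [1] and [2] is necessary for uniqueness, while Theorem 2.1 needs it only for the recession cone. The next result settles the conjecture in [10].

**THEOREM 4.1.** *Let $S=\{x:Ax\le b\}$ be nonempty and $K=\{v:Av\le0\}$.*

(i) *No continuous uniform P-function on $S$ has an exceptional family if and only if $K$ is a product of sets of the form $\{0\}$, $R_+$, $-R_+$ or $R$.*

(ii) *No continuous uniform diagonal dominance function on $S$ has an exceptional family if and only if $T_1(K)\subset K$.*

*In each case, if the condition fails, then some affine mapping of the class has no solution.*

PROOF. Apply Theorem 2.1. For (i), use Proposition 4.1. For (ii), note that $T_1$ is the projection onto the unit cube. ∎

For an explicit counterexample to both parts of the conjecture, take

$$S=\{x\in R^2:x_1\ge2x_2\},\qquad F(x)=(x_1,\ -5x_1+6x_2-1).$$

The matrix of $F$ is a strictly diagonally dominant P-matrix. The vector $u=(2,1)$ lies in $K$, and $u^TF(x)=-3(x_1-2x_2)-1<0$ on $S$. So there is no solution.

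The positive assertions reach well beyond diagonal $A$.

**EXAMPLE 4.1.** A nonempty set $\{x\ge0:Bx\ge b\}$, with $B$ entrywise nonnegative, has recession cone $R^n_+$. It satisfies both conditions of Theorem 4.1.

**EXAMPLE 4.2.** Consider spatial price equilibrium in which delivering one unit from market $i$ to market $j$ costs $c_{ij}\ge0$ and requires shipping $\tau_{ij}\ge1$ units. Equilibrium prices solve VI$(S,F)$, where $F$ is excess supply and

$$S=\{x\ge0:\ x_j\le\tau_{ij}x_i+c_{ij}\text{ for each route }(i,j)\}.$$

The multipliers are the deliveries. For $v\ge0$, the inequality $v_j\le\tau_{ij}v_i$ implies $\min(v_j,1)\le\tau_{ij}\min(v_i,1)$. So an equilibrium exists for every continuous uniform diagonal dominance function $F$.

**EXAMPLE 4.3.** On the space of symmetric matrices, let $\Gamma$ consist of the seminorms $X\mapsto\|Xu\|$ with $\|u\|=1$. For increments $X$ and $W$ of the argument and the value, (2.2) says that the largest eigenvalue of $(XW+WX)/2$ is at least $c\|X\|^2$. This is the uniform Jordan P-property (see [5]). The positive semidefinite cone is $\Gamma$-stable, since the positive part $X_+$ satisfies $X_+^2\preceq X^2$. By Theorem 2.1, every uniformly continuous mapping of this class has a solution over each set $\{X:X\succeq A_1,\dots,X\succeq A_k\}$.

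Condition (i) of Theorem 4.1 says that each term $A_{li}v_i$ is nonpositive on $K$, so linear programming decides it. Condition (ii) has no efficient test unless P = NP.

**PROPOSITION 4.2.** *For a rational matrix $A$ and $K=\{v:Av\le0\}$, deciding whether $T_1(K)\subset K$ is coNP-complete.*

PROOF. To certify failure, specify a row of $A$ violated by $T_1v$, and specify for each coordinate of $v$ whether it is at most $-1$, in $[-1,1]$, or at least 1. What remains is a linear feasibility problem. So the problem is in coNP.

For hardness, let $G=(V,E)$ be a graph with $|E|\ge2$, and let $k$ be a positive integer. Use vectors $\xi=(z,s,(x_i)_{i\in V},(y_e)_{e\in E})$, and define the cone $K_0$ by

$$0\le s\le x_i\le z\quad(i\in V),\qquad\tfrac12(x_i+x_j)\le y_e\le z\quad(e=ij\in E).$$

It is invariant under every $T_r$, because $t\mapsto\min(t,r)$ is nondecreasing and concave. Put

$$\ell(\xi)=(k-1)z-\sum_ix_i+\sum_ey_e-(k+|E|)s,\qquad K=\{\xi\in K_0:\ell(\xi)\le0\}.$$

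The all-ones vector $\mathbf 1$ lies in $K_0$, and $\ell(\mathbf 1)<0$. We claim that $K$ fails to be invariant under truncation exactly when $G$ has an independent set of size $k$. The latter problem is NP-complete [14].

Let $U$ be such a set. Take $z=1$, $s=0$, all $y_e=1/2$, and $x$ the indicator vector of $U$. This point lies in $K_0$ and has $\ell=|E|/2-1\ge0$. Add $t\mathbf 1$, with $t\ge0$, to obtain $\xi\in K$ with $\ell(\xi)=0$. Then $\ell(T_{t+1/2}\xi)=1/2>0$.

Conversely, suppose that $\xi\in K$ and $\ell(T_r\xi)>0$. Let $r'\le z$ be the least level above $r$ with $\ell(T_{r'}\xi)=0$, and replace $\xi$ by $T_{r'}\xi$. Now $\ell(\xi)=0$, $z>0$, and $\ell(T_{z-\epsilon}\xi)>0$ for small $\epsilon>0$. We have $s<z$, since otherwise $\xi=z\mathbf 1$. Put $U=\{i:x_i=z\}$ and $E'=\{e:y_e=z\}$. For small $\epsilon$,

$$0<\ell(T_{z-\epsilon}\xi)=\epsilon\,(|U|-|E'|-k+1).$$

Every edge inside $U$ belongs to $E'$. Removing one endpoint of each such edge leaves an independent set of size at least $|U|-|E'|\ge k$. ∎

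## 5. THE $l_p$ NORMS

Let $\Sigma(S)$ be the set of $p\in[1,\infty]$ such that VI$(S,F)$ is solvable for every uniformly continuous $F$ that is strongly accretive in the $l_p$ norm. By Theorem 2.1 and Lemma 2.2,

$$\Sigma(S)=\{p:\ \|P_Kz\|_p\le\|z\|_p\text{ for all }z\}.\tag{5.1}$$

Call the vectors $\pm e_i$ and $\pm e_i\pm e_j$ $(i\ne j)$ *roots*. A *flat* is an intersection of hyperplanes $\rho^\perp$ with $\rho$ a root; we include $R^n$. A polyhedron is *octagonal* if it can be defined by inequalities $\rho^Tx\le\beta$ with $\rho$ a root.

For a root $\rho$, the matrix $P_{\rho^\perp}$ is the average of $I$ and a signed permutation matrix, so it does not increase any $l_p$ norm. By Theorem 3.1, half-spaces with root normals are $l_p$-convex for every $p$. Hence so are all octagonal polyhedra.

**THEOREM 5.1.** *Let $S$ be nonempty, closed and convex. If $K$ is octagonal, then $\Sigma(S)=[1,\infty]$. Otherwise $\Sigma(S)$ is the closed interval between 2 and some $p^*\in[1,\infty]$. Each of these intervals occurs for a polyhedral cone in $R^3$.*

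PROOF. The first assertion follows from the preceding remark. By (5.1), $\Sigma(S)$ is closed and contains 2. Write $v^{\langle s\rangle}$ for the vector with coordinates $\operatorname{sgn}(v_i)|v_i|^s$. For $1<p<\infty$, Lemma 2.2(ii) says that $p\in\Sigma(S)$ if and only if

$$a^Tv^{\langle p-1\rangle}\ge0\quad\text{for all }v\in K,\ a\in N_K(v).\tag{5.2}$$

*Step 1: $\Sigma(S)$ is an interval.* Let $q\in\Sigma(S)$, and let $p$ lie strictly between 2 and $q$. If $q=\infty$, put $\phi=T_1$. If $q<\infty$, let $\phi(v)$ be the unique minimizer over $u$ of

$$\tfrac1q\|u\|_q^q+\tfrac12\|u-v\|^2.$$

In both cases $\phi(K)\subset K$. For $q<\infty$, this holds because replacing $u$ by $P_Ku$ increases neither term when $v\in K$.

The mapping $I-\phi$ acts on each coordinate by the same odd function $\psi$. For $t>0$,

$$0<\psi(t)\le\min(t,t^{q-1})\quad\text{if }q<\infty,\qquad\psi(t)=\max(t-1,0)\quad\text{if }q=\infty.$$

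Hence $C=\int_0^\infty\psi(\lambda)\lambda^{-p}\,d\lambda$ is finite and positive. A change of variable in each coordinate, as in the usual integral formula for fractional powers, gives

$$C\,v^{\langle p-1\rangle}=\int_0^\infty\bigl(\lambda v-\phi(\lambda v)\bigr)\lambda^{-p}\,d\lambda.$$

For $v\in K$ and $a\in N_K(v)=N_K(\lambda v)$, the integrand has nonnegative inner product with $a$. This proves (5.2).

*Step 2: if $\Sigma(S)$ contains a neighborhood of 2, then $\Sigma(S)=[1,\infty]$.* For $v\in K$ and $a\in N_K(v)$, put

$$g(s)=a^Tv^{\langle s\rangle}=\sum_rc_rr^s,\qquad c_r=\sum_{i:\,|v_i|=r}a_i\operatorname{sgn}(v_i),$$

where $r$ runs over the distinct nonzero values of $|v_i|$. Since $K$ is a cone, $g(1)=0$. By (5.2), $g\ge0$ near 1. Therefore

$$0=g'(1)=a^TX(v),\qquad\text{where }X_i(v)=v_i\log|v_i|\text{ and }0\log0=0.$$

So both continuous vector fields $\pm X$ lie in the tangent cone of $K$ at every point of $K$.

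By Nagumo's theorem (see [15]), a closed convex set is forward invariant under such a field if its initial value problems have unique solutions. Here the equations $\dot u=\pm X(u)$ are separable, and no nonzero coordinate reaches zero in finite time, forward or backward. Their unique solutions starting at $v$ are $u(t)=v^{\langle e^{\pm t}\rangle}$. Hence $v^{\langle s\rangle}\in K$ for all $s>0$, and so $g(s)\le0$.

It follows that $g$ vanishes near 1. The functions $r^s$ are linearly independent, so every $c_r$ is zero. Thus every $a\in N_K(v)$ is orthogonal to $\operatorname{sgn}(v)$, and also to the vector obtained from $\operatorname{sgn}(v)$ by keeping only the coordinates where $|v_i|$ is largest. Up to positive factors, these vectors are subgradients at $v$ of the $l_1$ and $l_\infty$ norms. Lemma 2.2 gives $1,\infty\in\Sigma(S)$, and Step 1 gives the claim.

*Step 3: if $\Sigma(S)=[1,\infty]$, then $K$ is octagonal.* The mappings $\phi$ for $q=\infty$ and $q=1$ are $T_1$ and $I-T_1$. By scaling, $K$ is invariant under $T_r$ and $I-T_r$ for all $r\ge0$. So for $v\in K$ and small $\epsilon>0$, the cone $K$ contains

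$$\sigma_r=\epsilon^{-1}T_\epsilon(v-T_rv).$$

The coordinates of $\sigma_r$ are $\operatorname{sgn}(v_i)$ where $|v_i|>r$, and zero elsewhere.

Let $D(v)$ be the set of $u$ with $\operatorname{sgn}(\rho^Tu)=\operatorname{sgn}(\rho^Tv)$ for all roots $\rho$. Such a $u$ has the same signs and the same ordering of absolute values as $v$. It is therefore a nonnegative combination of the $\sigma_r$, and $D(v)\subset K$. Only finitely many vectors $\sigma_r$ can occur, so $K$ is polyhedral.

Let $G$ be a face of $K$, possibly $K$ itself. Choose $v\in G$ outside every root hyperplane that does not contain $G$. Then the span of $D(v)$ is a flat containing $G$. Since $D(v)$ is a relatively open convex subset of $K$ that meets the face $G$, it lies in $G$. So every face spans a flat. In particular, the span of $K$ is defined by root equations, and each facet is cut out of $K$ by one more root equation. Hence $K$ is octagonal.

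*Step 4: examples.* By (5.2), the cone $\{x\in R^3_+:x_3\le2x_2\}$ has $\Sigma=[2,\infty]$. For $1\le p^*<\infty$, put

$$\theta=\frac1{1+2^{p^*-2}},\qquad\alpha=2(1-\theta),\qquad\beta=\frac\theta2,$$

$$K^\pm=\{x\in R^3_+:\ \pm(x_3-2x_2)\le0,\ \ x_2\le\alpha x_1+\beta x_3\}.$$

Use $K^+$ if $p^*\ge2$ and $K^-$ otherwise. Let $1<p<\infty$ and $r=p-2$. It suffices to test (5.2) on the normals of active constraints.

The sign constraints impose no condition. The constraint on $x_3-2x_2$, which is active at $(1/2,1,2)\in K^\pm$, imposes exactly $\pm r\ge0$. At a nonzero point where the last constraint is active, scale so that $x_2=1$, and write $x_3=\eta/\beta$ and $x_1=(1-\eta)/\alpha$. The condition becomes

$$\Phi(\eta):=\alpha x_1^{p-1}+\beta x_3^{p-1}\le1,$$

for $\eta\in[0,\theta]$ in the case of $K^+$ and for $\eta\in[\theta,1]$ in the case of $K^-$.

For $K^+$ and $r\ge0$, the function $\Phi$ is convex and $\Phi(0)=\alpha^{-r}\le1$. For $K^-$ and $r\le0$, we have $\Phi'=(p-1)(x_3^r-x_1^r)\le0$ on $[\theta,1)$. In both cases the condition reduces to

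$$\Phi(\theta)=(1-\theta)2^{-r}+\theta2^r\le1.$$

This holds exactly when $2^r$ lies between 1 and $(1-\theta)/\theta=2^{p^*-2}$, that is, when $p$ lies between 2 and $p^*$. Since $\Sigma$ is a closed interval, this also decides the cases $p=1$ and $p=\infty$. ∎

In contrast, uniqueness has no intermediate critical exponent.

**COROLLARY 5.1.** *Let $1\le p\le\infty$ and $p\ne2$. Then VI$(S,F)$ has exactly one solution for every continuous $F$ that is strongly accretive in the $l_p$ norm if and only if $S$ is an octagonal polyhedron.*

PROOF. Octagonal polyhedra are $l_p$-convex, so Theorem 3.1 gives sufficiency.

If a subspace $H$ is $l_p$-stable, the symmetric matrix $P_H$ has norm at most 1 on $l_p$, and hence also for the conjugate exponent. These exponents lie on opposite sides of 2. By Theorem 5.1, $H$ is octagonal, and is therefore a flat. So the subspaces $L$ and $L\cap a^\perp$ in $(b_5)$ are flats. Consequently the affine hull of $S$ is defined by root equations, and on it each inequality in $(b_5)$ can be written with a root as normal. There are finitely many roots, so $S$ is an octagonal polyhedron. ∎

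## 6. CONCLUSION

For classes of mappings defined by a norm or an admissible family of seminorms, exceptional families yield every existence theorem that holds for all uniformly continuous members of the class. Existence is decided by the stability of the recession cone, and uniqueness by the stability of the set about each of its points. In both cases, rank-one perturbations of the identity detect every failure. For the two classes considered by Zhao, this gives the exact range of validity of his conjecture.

We have not characterized existence for merely continuous mappings over sets that are not the sum of a compact set and a cone. The example after Theorem 2.1 shows that the recession cone alone cannot decide that case.
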